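# The Exact Optimum of the Variational Information Bottleneck: From Gaussian Designs to a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

For classification with $d$ balanced classes, Kudo et al. (2024) solved a second-order approximation of the Variational Information Bottleneck (VIB). Its solution is a regular simplex for every value of the multiplier $\beta$. We analyze the objective without approximation and find a different geometry.

As $\beta\to1$, the rescaled class means of every global maximizer approach Gaussian designs of maximal strength, that is, $d$ equally weighted points matching as many Gaussian moments as possible. If $t$ is this number of moments, the optimal rate vanishes as $(1-\beta)^{1/t}$. We determine the leading constant and prove that $t\sim\log d$. For every $\beta$, a scalar latent variable comes within an absolute constant of the Information Bottleneck optimum, whereas isotropic simplex encoders lose at least order $\sqrt{\log d}$. Finally, for the standard diagonal VIB, there is a threshold independent of both the number of classes and the latent dimension below which every global maximizer is exactly one-dimensional.

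## 1 Introduction

A representation $Z$ of an input $X$ should predict the label $Y$ and retain little else. The Information Bottleneck (IB) of Tishby et al. (2000) expresses this by maximizing
$$I(Z,Y)-\beta I(X,Z).$$
Deep models usually optimize the lower bound known as VIB (Alemi et al., 2016), which uses a Gaussian encoder, a standard normal prior and a softmax classifier.

Kudo et al. (2024) asked how the maximizer of VIB depends on $\beta$. They replaced the log likelihood by its second-order Taylor polynomial and obtained a closed form: the class means are $\sqrt{1-\beta}$ times the vertices of a fixed simplex in $\mathbb R^{d-1}$, and the covariance is $\beta I$. Their method, Flexible VIB (FVIB), learns this geometry once and rescales it. The maximizer of the original objective was left undetermined.

We determine its geometry at both ends of the range of $\beta$, and constrain it in between. Table 1 compares the answers.

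**Table 1.** The approximate and exact optima, for diagonal covariances and a classifier with biases. Here $t\sim\log d$.

| | FVIB | Exact VIB optimum |
|---|---|---|
| Class means as $\beta\to1$ | simplex | Gaussian $t$-design |
| Rate as $\beta\to1$ | $\asymp 1-\beta$ | $\asymp(1-\beta)^{1/t}$ |
| Gap to IB, fixed $\beta$, $d\to\infty$ | $\Omega(\sqrt{\log d})$ | $O(1)$ |
| Dimensions used for $\beta\le\beta_0$, any $d$ | $d-1$ | exactly $1$ |

Section 2 states the results, Section 3 explains the arguments, and Section 4 discusses earlier work. The proofs are in Appendix A.

## 2 Analysis of Variational Information Bottleneck

### 2.1 Variational Information Bottleneck

Let $\gamma$ be the standard Gaussian measure. In one dimension, $\varphi$ is its density and $Q$ its upper tail. The VIB objective is
$$\mathcal L=\frac1N\sum_{i=1}^N\Big[\mathbb E_{p(Z|x_i)}\log q_{y_i}(Z)-\beta D_{KL}\big(p(Z|x_i)\,\|\,\gamma\big)\Big],$$
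where $p(Z|x_i)$ is a Gaussian on $\mathbb R^\kappa$, and $q_y(z)\propto e^{\ell_y(z)}$ with logits $\ell_y(z)=w_y\cdot z+b_y$.

### 2.2 Settings for Analysis

Following Kudo et al. (2024), we take $d\ge2$ balanced classes, labels determined by the training inputs, and an encoder that can assign any Gaussian to each training input. Throughout, $0<\beta<1$. The *standard* VIB has diagonal covariances and free biases. Kudo et al. analyze full covariances with $b=0$. Each theorem says which variants it covers.

Maximizers exist, and they encode all inputs of a class identically (Appendix A.1). A *model* therefore consists of Gaussians $P_y=\mathcal N(\mu_y,\Sigma_y)$ and a classifier. Writing $\langle\cdot\rangle$ for the average over classes,
$$\mathcal L=-\langle\varepsilon_y+\beta D_y\rangle,\qquad \varepsilon_y=\mathbb E_{P_y}[-\log q_y],\qquad D_y=D_{KL}(P_y\|\gamma).$$
We call $\langle D_y\rangle$ the *rate*. The IB optimum is $(1-\beta)\log d$ (Kolchinsky et al., 2018), and VIB bounds it from below by $\mathcal L+\log d$. The *gap* of a model is the difference,
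$$\Gamma=-\mathcal L-\beta\log d .$$

A *configuration* is a list $u_1,\dots,u_d\in\mathbb R^\kappa$, with repetitions allowed, such that $\langle u_y\rangle=0$ and $\langle|u_y|^2\rangle=1$. Let $C_u=\langle u_yu_y^\top\rangle$ and
$$M_k(u)=\langle u_y^{\otimes k}\rangle-\mathbb E\,g^{\otimes k},\qquad g\sim\mathcal N(0,C_u).$$
We call $u$ a *Gaussian $k$-design* if $M_1=\dots=M_k=0$. The matrix $C_u$ may be singular. Tensors carry the Frobenius norm.

Let $t=t(d)$ be the largest $k$ for which a $k$-design exists. Nonzero linear images of designs are designs after normalization, so $t(d)$ does not depend on $\kappa$. Put
$$a=\min\{\|M_{t+1}(u)\|^2: u\text{ is a }t\text{-design}\},$$
which is positive by compactness. Designs attaining this minimum are *optimal*.

### 2.3 The Optimal Solution

We begin with strong compression.

**Theorem 2.1.** *Fix $d\ge2$ and $\kappa\ge d-1$. Let the covariances be full or diagonal, and let the biases be free. Put*
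$$\rho_\beta=\Big(\frac{t!\,(1-\beta)}{a}\Big)^{1/t}.$$
*As $\beta\to1$, every family of global maximizers satisfies*
$$\mathcal L+\log d\sim\frac{t}{2(t+1)}(1-\beta)\rho_\beta,\qquad \langle D_y\rangle\sim\frac{\rho_\beta}2,$$
*and every limit point of $(\mu_y/\sqrt{\rho_\beta})_y$ is an optimal Gaussian $t$-design.*

*The same holds for $b=0$ if $t$, $a$ and optimality are defined using only configurations with all $|u_y|=1$. In that case $t=3$, except that $t=2$ for $d=3$.*

The proof is in Appendix A.2. The exponent and the limiting geometry are thus fixed by an equal-weight quadrature problem, whose size we can determine.

**Proposition 2.2.** *We have $3\le t(d)<\infty$, and $t(d)\sim\log d$ as $d\to\infty$. Every Gaussian $t(d)$-design spans $O(\log d)$ dimensions.*

See Appendix A.3. With free biases, the term that selects the optimal geometry therefore has an order that grows with $d$.

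The next result holds for all $\beta$. Let
$$V_y=\tfrac12\|I-\Sigma_y\|^2+\mu_y^\top\Sigma_y\mu_y .$$

**Theorem 2.3.** *There are absolute constants $c,C>0$ such that the following hold for all $d$ and $\beta$.*

1. *Some standard model with $\kappa=1$ has $\Gamma\le C$.*
2. *Every model, even with full covariances and an arbitrary nonlinear classifier, has $\Gamma\ge c\beta(1-\beta)\langle\sqrt{V_y}\rangle-1$.*
3. *If, moreover, $\kappa\ge\log d$ and every $\Sigma_y$ is a multiple of $I$, then $\Gamma\ge c\beta(1-\beta)\sqrt{\log d}-C$.*

The proof is in Appendix A.4. Part 3 applies to FVIB with any scale, noise level and temperature. Parts 1 and 2 show that, at a maximizer with free biases, at least 90% of the classes have only $O(\beta^{-2}(1-\beta)^{-2})$ covariance eigenvalues below $1/2$, however large $d$ is.

Under weak compression the structure becomes rigid.

**Theorem 2.4.** *There is an absolute constant $\beta_0>0$ such that, for all $d\ge2$, $\kappa\ge1$ and $\beta\le\beta_0$, every global maximizer of the standard VIB has the following properties.*

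1. *In all latent coordinates but one, every encoder equals $\mathcal N(0,1)$ and all the $w_y$ agree.*
2. *In the remaining coordinate, the class means $\mu_y$ cut the line into $d+1$ intervals, each of Gaussian measure $\asymp1/d$. The standard deviations satisfy $\sigma_y\asymp\big(d\,\varphi(\mu_y)\sqrt{\log(1/\beta)}\big)^{-1}$.*
3. $\Gamma=\frac\beta2\log\log\frac1\beta+O(\beta)$.

*All implied constants are absolute.*

The proof is in Appendix A.5. There are no exceptional classes, even when $d$ is arbitrarily large compared with $1/\beta$.

**Corollary 2.5.** *Let $\kappa\ge d-1$.*

1. *For $d\ge3$ (or $d\ge4$ if $b=0$) and $\beta$ close enough to $1$, the optimal class means do not form a regular simplex.*
2. *For the standard VIB with $d=4$, they are collinear for small $\beta$ and not collinear near $\beta=1$. Hence no fixed arrangement of means, rescaled with $\beta$, is optimal for all $\beta$.*

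The proof is at the end of Appendix A.3.

## 3 Methods

### 3.1 Measuring the Distance from a Gaussian

Let $\bar P=\langle P_y\rangle$, and let $p(\cdot|z)$ be the true posterior of the label. The chain rule for relative entropy gives
$$\mathcal L+\log d=(1-\beta)\langle D_y\rangle-\Xi,\qquad \Xi=D_{KL}(\bar P\|\gamma)+\mathbb E_{\bar P}D_{KL}\big(p(\cdot|Z)\,\|\,q(Z)\big).\tag{1}$$
Near $\beta=1$, the model must carry information while keeping $\bar P$ almost Gaussian. An affine classifier forces the covariances to be almost equal. The means alone must then imitate a Gaussian, and the first moment they miss determines $\Xi$.

### 3.2 Rebuilding a Model on a Line

For small $\beta$, each coordinate in which a class is tightly confined costs about $\frac\beta2\log\log\frac1\beta$. This shows that most classes use one coordinate. Rare exceptions barely change the average, so a finer comparison is needed to exclude them.

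We restrict the model to a line and rebuild the exceptional classes there. The essential point is that all errors are proportional to the number of repairs, with no term proportional to $d$.

## 4 Related Works

### 4.1 Optimal Solutions of IB and VIB

Kudo et al. (2024) is the closest work. Its lemma concerns the Taylor approximation and is not contradicted by our results. Chechik et al. (2005) solve IB for jointly Gaussian data. There the dimension grows as compression weakens, opposite to Corollary 2.5. Wu and Fischer (2020) study phase transitions of IB with unrestricted encoders, and Kudo (2025) attains the deterministic IB curve by label smoothing.

Simplices are optimal for cross-entropy under norm constraints and arise in neural collapse (Papyan et al., 2020; Lu and Steinerberger, 2020). Wang and Palmer (2023) relate that phenomenon to IB.

### 4.2 Variational Autoencoders

The idea that a logarithmic variance penalty switches off latent coordinates appears in Dai et al. (2018) and Dai and Wipf (2019). It motivates the first step of Section 3.2. Theorem 2.4 establishes exact collapse at a positive $\beta$ that does not depend on the size of the problem.

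### 4.3 Gaussian Channels and Quadrature

Wu and Verdú (2010) connect low-SNR constellations with moment matching, and we borrow their use of Hermite expansions. Girish et al. (2025, 2026) treat entropy constraints. These works concern scalar channels with fixed noise and freely chosen probabilities. In VIB the probabilities are fixed, while the dimension, the noise of each class and the decoder are optimized.

The role of $V_y$ is that of channel dispersion (Polyanskiy et al., 2010). Proposition 2.2 combines a classical argument of Bernstein with the method of Kane (2015).

## 5 Conclusions

The exact VIB selects Gaussian designs under strong compression and, in its standard form, a line under weak compression. Some questions remain. We do not compute $\beta_0$ or identify the maximizer at intermediate $\beta$, and Theorem 2.4 is proved only for diagonal covariances with biases. Our results describe global optima and do not assert that gradient descent finds them.

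## A Proofs

### A.1 Preliminaries

For a fixed classifier, the cost of one input is strictly convex and coercive in $(\mu,\Sigma^{1/2})$. Its unique minimizer depends only on the label, which justifies the class-wise description.

A bound on $-\mathcal L$ confines the $P_y$ to a compact set of nondegenerate Gaussians. Since $\varepsilon_y\ge\mathbb E_{P_y}(\ell_j-\ell_y)_+$ for all $j,y$, it also bounds all logit differences in $L^1$ of the unit ball. Hence maximizers exist.

A polynomial $f$ of degree $k$ in Gaussian variables satisfies $\|f\|_p\le(p-1)^{k/2}\|f\|_2$ for $p\ge2$ (hypercontractivity; Janson, 1997, Chapter 5). By Hölder and Paley–Zygmund, a centered quadratic $\Lambda$ with variance $V$ therefore satisfies
$$\mathbb E\Lambda_+\ge c\sqrt V,\qquad \Pr(\Lambda\ge c\sqrt V)\ge c.\tag{2}$$

Put $m_y=\int q_y\,d\gamma$, so that $\sum_ym_y=1$. Under $P_y$, the quadratic $\Lambda_y=D_y-\log(dP_y/d\gamma)$ is centered and has variance $V_y$. A change of measure and Jensen's inequality give
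$$m_ye^{D_y}=\mathbb E_{P_y}[q_ye^{\Lambda_y}],\qquad D_y+\log m_y\ge-\varepsilon_y.\tag{3}$$

### A.2 Proof of Theorem 2.1

Here constants may depend on $d$ and $\kappa$, and function norms refer to $\gamma$. For a configuration $u$ and $0\le\tau\le1/2$, let $f_{\tau,u}$ be the density of $\langle\mathcal N(\tau u_y,I-\tau^2C_u)\rangle$ relative to $\gamma$. Put $\chi=\|f_{\tau,u}-1\|_2$.

**Hermite expansion.** Define symmetric tensors $T_k(u)$ by
$$e^{-s^\top C_us/2}\langle e^{s\cdot u_y}\rangle=1+\sum_{k\ge3}T_k(u)\cdot s^{\otimes k}/k!.$$
They are continuous in $u$. The configuration is a $k$-design exactly when $T_3,\dots,T_k$ vanish, and then $T_{k+1}=M_{k+1}$. The Hermite coefficients of $f_{\tau,u}$ are $\tau^kT_k$. Thus $f_{\tau,u}-1$ is orthogonal to all quadratics, and
$$\chi^2=\sum_{k\ge3}\tau^{2k}\|T_k(u)\|^2/k!.\tag{4}$$

Taking $\tau=1/2$ shows that $\|T_k\|^2/k!\le C4^k$. By compactness, $\sum_{k\le t(d)+1}\|T_k\|^2\ge c$, so $\chi\ge c\tau^{t(d)+1}$. Hypercontractivity bounds the terms of degree at most $t(d)+1$ by $C\chi$ in $L^3$, and the remaining terms by $C\tau^{t(d)+2}$. Hence, uniformly in $u$ and for small $\tau$,
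$$\|f_{\tau,u}-1\|_3\le C\chi.\tag{5}$$
We also use
$$\big|x\log x-(x-1)-\tfrac12(x-1)^2\big|\le|x-1|^3\qquad(x\ge0).\tag{6}$$

**Construction.** Take an optimal design $u$, rotated so that $C_u$ is diagonal. Set
$$\Sigma_y=\Sigma=(I+\tau^2C_u)^{-1},\qquad\mu_y=\tau\Sigma^{1/2}u_y.$$
The posterior is an affine softmax, and we use it as the classifier. Its biases are equal when all $|u_y|=1$, so this also covers $b=0$.

The means have covariance $I-\Sigma$. So $\bar P$ has density $f_{\tau',u'}$, where $\tau'\sim\tau$ and $u'\to u$ is a $t$-design. By (1) and (4)–(6),
$$\mathcal L+\log d=(1+o(1))\frac{(1-\beta)\tau^2}{2}-(1+o(1))\frac{a\tau^{2t+2}}{2(t+1)!}.\tag{7}$$
The leading expression is uniquely maximized at $\tau^2=\rho_\beta$, where it takes the value stated in the theorem.

**Converse.** At a maximizer, $\mathcal L\ge-\log d$. Thus $\langle D_y\rangle\le(\log d)/\beta$, the encoders stay in a compact set, and $\Xi\to0$ by (1). Every limit of $\bar P$ equals $\gamma$. A finite Gaussian mixture determines its components (Yakowitz and Spragins, 1968), so every $P_y\to\gamma$.

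Consider the quadratic polynomial $h=\log(dP_y/dP_j)-(\ell_y-\ell_j)$. On the unit ball, the density of $\bar P$ and all posterior probabilities are bounded below. Pinsker's inequality then gives
$$\Xi\ge c\int_{|z|\le1}\min(1,h^2)\,dz\ge c\min(1,\|h\|^2),$$
where $\|h\|$ is the norm of the coefficients. The last step uses compactness of the unit sphere of quadratics. Hence all coefficients of $h$ are $O(\sqrt\Xi)$, and in particular $\Sigma_y-\Sigma_j=O(\sqrt\Xi)$.

The Gaussian with the same mean and covariance as $\bar P$ has divergence at most $\Xi$ from $\gamma$. So this mean and covariance are within $O(\sqrt\Xi)$ of $(0,I)$. Write $\mu_y-\langle\mu_y\rangle=\tau u_y$ for a configuration $u$. Then $\tau\to0$, and
$$\mu_y=\tau u_y+O(\sqrt\Xi),\qquad\Sigma_y=I-\tau^2C_u+O(\sqrt\Xi),\qquad\langle D_y\rangle=\tfrac12\tau^2+O(\tau^4+\Xi).\tag{8}$$

The map $(\mu,\Sigma)\mapsto d\mathcal N(\mu,\Sigma)/d\gamma$ is continuously differentiable into $L^3$ near $(0,I)$. Its derivative at that point takes values in the quadratics. Therefore, in $L^3$,
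$$d\bar P/d\gamma=f_{\tau,u}+h_0+o(\sqrt\Xi),$$
where $h_0$ is a quadratic of norm $O(\sqrt\Xi)$. Orthogonality, (5) and (6) yield
$$\Xi\ge\tfrac12\big(\chi-o(\sqrt\Xi)\big)_+^2-C(\chi+\sqrt\Xi)^3,$$
so $\Xi\ge(1-o(1))\chi^2/2$. Consequently,
$$\mathcal L+\log d\le(1+o(1))\frac{(1-\beta)\tau^2}2-(1-o(1))\frac{\chi^2}2.\tag{9}$$
Comparison with (7) gives $\tau^2\ge c\rho_\beta$. By (1) and (8), we also have $\chi^2+\Xi\le C(1-\beta)\tau^2$.

If $b=0$, the constant coefficient of $h$ gives $\tau^2(|u_y|^2-|u_j|^2)=O(\tau^4+\sqrt\Xi)$. This is $o(\tau^2)$ because $t\ge2$. Thus all limit points of $u$ lie on the unit sphere.

In either case, no limit point of $u$ is a $(t+1)$-design. So $\chi^2\ge c\tau^{2t+2}$, which implies $\tau^2\asymp\rho_\beta$ and $\chi^2=O(\tau^{2t+2})$. By (4), $T_k(u)\to0$ for $k\le t$, so every limit point $u^*$ is a $t$-design.

Along a subsequence converging to $u^*$, the bound (9) is at most the expression (7) with $\|M_{t+1}(u^*)\|^2$ in place of $a$. Optimality forces this number to equal $a$, and forces $\tau^2\sim\rho_\beta$. With (8), this proves the asymptotic claims.

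Finally, on the unit sphere $\langle|u_y|^4\rangle=1<\mathbb E|g|^4$, so $t\le3$. An antipodal pair and the regular $d$-gons with $d\ge4$ are 3-designs. Three unit vectors with zero sum form an equilateral triangle, which is not. ∎

### A.3 Proof of Proposition 2.2 and Corollary 2.5

Centrally symmetric configurations are 3-designs. Suppose a $t$-design spans $k$ dimensions, and let $n=\lfloor t/2\rfloor$. A nonzero polynomial of degree at most $n$ on the span has positive Gaussian mean square, so it cannot vanish on the design. Hence $(k/n)^n\le\binom{k+n}{n}\le d$. This proves that $t(d)$ is finite, and gives $k=O(\log d)$ once $t(d)\sim\log d$ is known. For the latter we work on the line.

**Upper bound.** Let $n=\lfloor(t+1)/2\rfloor$, and let $x_1>\dots>x_n$ be the Gauss quadrature nodes of $\gamma$. Let $l$ be the polynomial of degree $n-1$ equal to $1$ at $x_1$ and $0$ at the other nodes. Then $\int(x-x_1)l^2\,d\gamma=0$ and $\int l^2d\gamma>0$. So some design point is at least $x_1$, and $l\ge1$ there. It follows that
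$$1/d\le\int l^2d\gamma\le Q(x_2),$$
the last step being the Chebyshev–Markov–Stieltjes inequality. Since $x_2\sim2\sqrt n$ (Szegő, 1975, §§3.41 and 6.32), we get $t\le(1+o(1))\log d$.

**Lower bound.** Fix $\delta>0$, and put $A=(1+\delta)\sqrt{2t}$ and $J=[-A,A]$. For large $t$, every polynomial $p$ of degree at most $t$ satisfies $\int_{J^c}|p|\,d\gamma\le\frac12\int_J|p|\,d\gamma$ (Mhaskar and Saff, 1987).

Let $\mathcal F$ be the space of such polynomials with Gaussian mean zero. For $0\ne f\in\mathcal F$, put $p=\max_Jf-f$. Markov's inequality $\max_J|p'|\le t^2\max_Jp/A$ gives
$$\max_Jf=\int p\,d\gamma\ge\frac{A\varphi(A)}{4t^2}\max_Jp>0.$$
So the total variation of $f$ on $J$ is at most $t\max_Jp\le B\max_Jf$, where $B=4t^3/(A\varphi(A))$.

Let $\mathcal K\subset\mathcal F^*$ be the convex hull of the evaluations at points of $J$. Its support function is $\max_Jf$, so $0$ is an interior point. Each $x\in\frac12\mathcal K$ is the barycenter of a unique density on $J$ proportional to $e^f$ with $f\in\mathcal F$, and this density depends continuously on $x$.

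Replace the density by its $d$ midpoint quantiles. The barycenter becomes $x+e(x)$, where $e$ is continuous and $|e(x)(f)|\le(B/d)\max_Jf$. If $d\ge2B$, then $-e$ maps $\frac12\mathcal K$ into itself. A Brouwer fixed point gives a $t$-design. Since $\log B\sim(1+\delta)^2t$ and $\delta$ is arbitrary, the proposition follows. ∎

**Proof of the corollary.** A regular simplex has a linear image equal to the centered indicator of one class. For $d\ge3$ this has nonzero third moment, so the simplex is not a 3-design. Theorem 2.1 gives part 1.

Four real numbers with vanishing first and third power sums are symmetric about zero. With unit variance, their fourth moment is at most $2$. Thus $t(4)=3$, and collinear 3-designs have $\|M_4\|^2\ge1$. The square $(\pm1,\pm1)/\sqrt2$ has $\|M_4\|^2=1/2$. Part 2 follows from Theorems 2.1 and 2.4. ∎

### A.4 Proof of Theorem 2.3

**Part 1.** Let $R_1=\max(1,\sqrt{2\log(1/\beta)})$. Place the means in $[-1,1]$ with spacing $2/d$, take $\sigma=1/(2dR_1)$, and use the posterior as the classifier. Since $\log(1+\sum x_j)\le\sum\sqrt{x_j}$,
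$$\varepsilon_y\le\sum_{j\ne y}e^{-(\mu_j-\mu_y)^2/(8\sigma^2)}\le3\beta^4,\qquad D_y\le\log(2dR_1)+\tfrac12.$$
Therefore
$$\Gamma\le\beta(\log R_1+C)\le C.\tag{10}$$

**Part 2.** Let $E$ be an event of probability $\beta$ on which $\Lambda_y$ takes its largest values. Restrict the expectation in (3) to $E$ and apply Jensen's inequality:
$$\varepsilon_y+\beta(D_y+\log m_y)\ge\beta\log\beta+\mathbb E[\Lambda_y;E].$$
As a function of $\Pr(E)$, the last term is concave, vanishes at $0$ and $1$, and has maximum $\mathbb E(\Lambda_y)_+$. By (2), it is at least $c\beta(1-\beta)\sqrt{V_y}$. Average over $y$ and use $\langle\log m_y\rangle\le-\log d$.

**Part 3.** By (3), $\Gamma\ge(1-\beta)\langle\varepsilon_y\rangle$. We may thus assume $\langle\varepsilon_y\rangle\le\frac18\log d$. Then at least a quarter of the classes have both $\varepsilon_y\le\frac12\log d$ and $m_y\le2/d$, and so $D_y\ge\frac12\log d-\log2$.

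For $\Sigma_y=\sigma^2I$, we have $V_y\ge\kappa/8$ if $\sigma^2\le1/2$, and $V_y\ge D_y$ otherwise. Part 2 completes the proof. ∎

### A.5 Proof of Theorem 2.4

Put $R=\sqrt{2\log(1/\beta)}$ and $r=R-1$. Constants $c,C$ are absolute. We will fix a large absolute constant $K$, on which $c_K,C_K$ may depend. Throughout, $\beta$ is small in terms of $K$, and $o(1)$ tends to zero with $\beta$, uniformly in $d$ and $\kappa$.

Fix a maximizer. It minimizes the sum of the *scores*
$$s_y=\varepsilon_y/\beta+D_y-\log(dR),$$
and $\sum s_y\le Cd$ by (10). All its variances are at most $1$, since reducing a variance cannot increase the expectation of the convex function $-\log q_y$. Stationarity in $b_j$ gives
$$\sum_{y\ne j}\mathbb E_{P_y}q_j=\mathbb E_{P_j}(1-q_j)\le\varepsilon_j.\tag{11}$$

#### Step 1: The shape of one class

**Lemma A.1.** *Let $P=\bigotimes_k\mathcal N(\mu_k,\sigma_k^2)$ with all $\sigma_k\le1$. Let $0<q<1$ satisfy $\mathbb E_P(1-q)\le\sqrt\beta$. Put $m=\int q\,d\gamma$ and $\xi=D_{KL}(P\|\gamma)+\log m-\log R$.*

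1. *$\xi\ge\frac56\log(1-m)-C$.*
2. *If $m\le1-c$ and $\xi\le K$, then some coordinate satisfies $R\sigma_k(1+|\mu_k|)\le CK$, and the other coordinates contribute at most $C_K$ to $D_{KL}(P\|\gamma)$.*

*Proof.* We may assume $\xi\le\frac12\log R$. Pad with standard normal coordinates, order the coordinates by increasing $\sigma_k$, and choose signs so that $\mu_k\le0$. In the standardized variables $N_k=(z_k-\mu_k)/\sigma_k$, identity (3) reads
$$Re^\xi=\mathbb E\big[qe^{\sum\Lambda_k}\big],\qquad\Lambda_k=\tfrac12(1-\sigma_k^2)(N_k^2-1)+\sigma_k|\mu_k|N_k.$$
For $k\le8$, choose an interval $J_k\subset[0,R/20]$ of length at least $1$ maximizing
$$\zeta_k=|J_k|\min_{x\in J_k}\exp\big(\sigma_k|\mu_k|x-\sigma_k^2x^2/2\big).$$
On $\prod J_k$ the Gaussian density is at least $c\beta^{1/50}$. By Markov's inequality, the Lebesgue integral of $1-q$ over this box is at most $1/2$ with probability $1-o(1)$ over $(N_k)_{k>8}$. Applying (2) to $\sum_{k>8}\Lambda_k$, whose variance we call $V'$, gives
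$$Re^\xi\ge c\,e^{c\sqrt{V'}}\prod_{k\le8}\zeta_k.\tag{12}$$

Put $v_k=\min(R/20,|\mu_k|/\sigma_k)$. The intervals $[0,\min(R/20,1/\sigma_k)]$ and $[v_k/2,v_k]$ show that
$$\zeta_k\ge c\min(R,1/\sigma_k),\qquad\text{and}\qquad\zeta_k\ge\tfrac12v_ke^{\sigma_k|\mu_k|v_k/4}\ \text{ if }|\mu_k|\ge2.\tag{13}$$
Thus $\sigma_8^{-8}\le CR^{3/2}$ and $V'\le C\log^2R$. The coordinates $k>8$ contribute at most $V'/(2\sigma_8^4)=o(R^{4/5})$ to the reverse divergence $D_{KL}(\gamma\|P)$. Each other coordinate contributes at most $(1+\mu_k^2)/(2\sigma_k^2)$. On the other hand, data processing through $q$ gives
$$D_{KL}(\gamma\|P)\ge(1-m)R^2/4-\log2.$$

If $1-m\ge R^{-6/5}$, some $k\le8$ therefore has $(1+|\mu_k|)/\sigma_k\ge cR\sqrt{1-m}$. By (13), $\zeta_k\ge cR\sqrt{1-m}$, and (12) proves part 1. If $1-m<R^{-6/5}$, part 1 follows from $\xi\ge\log m-\log R$.

In part 2, the same coordinate has $\zeta_k\ge cR$. By (12), $\zeta_k\le Ce^KR$, the other $\zeta_i$ are at most $Ce^K$, and $V'\le CK^2$. If $|\mu_k|<2$, then $R\sigma_k\le C$. Otherwise $v_k\ge cR$, and (13) gives $R\sigma_k|\mu_k|\le CK$.

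For the other $i\le8$, (13) gives $\sigma_i\ge c_K$ and $|\mu_i|\le C_K$. The coordinates $i>8$ then also have $\sigma_i\ge c_K$, so they contribute at most $C_KV'$. ∎

#### Step 2: Most classes are thin in one coordinate

Put $e_y=s_y+\log(dm_y)$. If $\varepsilon_y>\sqrt\beta$, then (3) gives $e_y\ge\varepsilon_y/(2\beta)$. Otherwise Lemma A.1 gives $e_y\ge\varepsilon_y/\beta+\frac56\log(1-m_y)-C$.

If some $m_y>1/2$, sum these bounds and apply Jensen's inequality to the other $m_j$. This yields
$$Cd\ge\Big(d-\frac{11}6\Big)\log\frac1{1-m_y}.$$
Hence all $m_y\le1-c$, and for every class
$$e_y\ge\varepsilon_y/(2\beta)-C.\tag{14}$$
In particular $\sum s_y\ge-Cd$, which with (10) proves part 3 of the theorem.

Let
$$\theta_y=e_y+|\log(dm_y)|=s_y+2\log_+(dm_y).$$
Then $\theta_y\ge-C$, $|s_y|\le\theta_y+C$ and $\sum\theta_y\le Cd$. Call $y$ *tame* if $\theta_y\le K$. All but $Cd/K$ classes are tame.

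By Lemma A.1, a tame class has a distinguished coordinate $k(y)$. From now on, $\mu_y,\sigma_y$ denote its parameters in that coordinate, and $D_y^\perp$ is the divergence of the remaining coordinates. We have $\varepsilon_y\le C_K\beta$ and $D_y^\perp\le C_K$. Since $|s_y|\le C_K$, we also have
$$R\sigma_y(1+|\mu_y|)\le CK,\qquad c_K\le dR\sigma_y\varphi(\mu_y)\le C_K.\tag{15}$$

The slab $U_y=\{z:|z_{k(y)}-\mu_y|\le R\sigma_y/2\}$ has measure between $c_K/d$ and $C_K/d$, as does each of its halves. For every function $0\le h\le1$,
$$d\int_{U_y}h\,d\gamma\le C_K\big(\beta^{-1/2}\,\mathbb E_{P_y}h+R^{-4}D_y^\perp\big).\tag{16}$$
Indeed, in coordinate $k(y)$ the density ratio of $\gamma$ to $P_y$ is at most $C_K\beta^{-1/4}/d$ on the slab. In the other coordinates, the logarithm of this ratio has second moment at most $C_KD_y^\perp$ under $\gamma$. So it exceeds $\log\beta^{-1/4}=R^2/8$ with probability at most $C_KR^{-4}D_y^\perp$.

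#### Step 3: Most classes share that coordinate

Taking $h=1-q_y$ in (16) gives $\int_{U_y}(1-q_y)\,d\gamma=o(1)/d$. Since $\sum q_y=1$, every set of tame classes satisfies
$$\sum_y\gamma(U_y)\le\gamma\Big(\bigcup_yU_y\Big)+o(1).\tag{17}$$

Let $p_k$ be the measure of the union of the slabs with $k(y)=k$, and put $p=\sum p_k\ge c_K$. These unions are independent events. If every $p_k<p/3$, divide the coordinates into two groups, each with sum at least $p/3$. The two corresponding unions overlap in measure at least $(1-e^{-p/3})^2$, contradicting (17).

We may therefore assume $p_1\ge p/3$. The full union has measure at most $p-p_1(p-p_1)$, so (17) gives $p-p_1=o(1)$. Applying (17) again, only $o(1)d$ tame classes have $k(y)\ne1$.

Let $G$ consist of the tame classes with $k(y)=1$, and let $B$ be its complement. Then $n:=|B|\le(C/K+o(1))d$.

#### Step 4: Restriction to a line

For $y\in G$, let $\varepsilon_y^0$ be the cross-entropy of $\mathcal N(\mu_y,\sigma_y^2)$ under the logits $\ell_j(z_1,0,\dots,0)$, $j\in G$. We claim that
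$$\varepsilon_y^0\le\varepsilon_y(1+C_KD_y^\perp).\tag{18}$$
Deleting logits only lowers the loss, so we may keep all of them. Let $\nu$ and $S$ be the mean and covariance of the other coordinates, and put $\delta=|S^{-1/2}\nu|$. Then $\delta^2\le C_KD_y^\perp$. If $\delta=0$, Jensen's inequality suffices. Otherwise define
$$F(x,s)=-\log q_y(\mu_y+\sigma_yx,\ s\nu/\delta),\qquad f(s)=\mathbb EF(N,s),$$
where $N$ is standard normal. Conditional Jensen gives $\mathbb Ef(\delta+N)\le\varepsilon_y$.

A convex function is at least its value at a point on one of the two half-lines starting there. As $F\ge0$, it follows that $f\le C_K\varepsilon_y$ on $[-1,1]$, and that $F(x,s)\le Cf(s)\le1$ for $|x|,|s|\le1$.

We next show that
$$f'(s)^2\le Cf(s)f''(s)\qquad(|s|\le1).\tag{19}$$
The function $F$ has the form $\log(1+\sum e^{\text{affine}})$. Cauchy–Schwarz therefore gives $F_s^2\le(e^F-1)F_{ss}$ and $F_{sx}^2\le F_{xx}F_{ss}$. Integrate $F_{sx}$ from a base point and average that point over $[-1,1]$:
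$$|f'|\le\int_{-1}^1|F_s|\,dx+C\int|F_{sx}|Q(|x|)\,dx\le C\sqrt{ff''}+C\Big(f''\int F_{xx}\frac{Q(|x|)^2}{\varphi(x)}dx\Big)^{1/2}.$$
Now $Q(|x|)^2/\varphi\le C\varphi/(1+x^2)$, and the second derivative of $\varphi/(1+x^2)$ is at most $C\varphi$. Two integrations by parts bound the last integral by $Cf$. This proves (19).

If $f'(0)\ge0$, then $f(0)\le f(\delta)\le\varepsilon_y$. Otherwise (19) gives $f''\ge c_Kf'(0)^2/\varepsilon_y$ on $[-1,0]$. Hence
$$\varepsilon_y\ge f(0)-\delta|f'(0)|+c_Kf'(0)^2/\varepsilon_y\ge f(0)-C_K\delta^2\varepsilon_y,$$
which proves (18).

In particular, $\varepsilon_y^0\le C_K\beta=o(Q(r))$. By the half-line observation, the restricted classifier gives class $y$ probability greater than $2/3$ throughout
$$I_y=[\mu_y-r\sigma_y,\ \mu_y+r\sigma_y].$$
These intervals are therefore disjoint.

The *bare score* of a scalar Gaussian is its divergence from $\mathcal N(0,1)$ minus $\log(dR)$. Denote it by $s_y^0$ for $y\in G$. Call $y\in G$ *soft* if $\varepsilon_y>\eta\beta$, where $\eta=1/(2C_K)$ with the constant of (18). Then
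$$s_y^0\le s_y-D_y^\perp-\eta\quad(y\text{ soft}),\qquad s_y^0+\varepsilon_y^0/\beta\le s_y-\tfrac12D_y^\perp\quad(\text{otherwise}).\tag{20}$$

#### Step 5: Gluing

Call $\mathcal N(\mu,\sigma^2)$ *regular* if it satisfies (15) with constants depending only on $K$. Its *interval* is $[\mu-r\sigma,\mu+r\sigma]$.

**Lemma A.2.** *Consider $d$ regular Gaussians whose intervals have disjoint interiors, with $n'$ of them marked. Suppose the unmarked ones are unchanged members of $G$, and any two adjacent unmarked ones have means within $C_KR\min(\sigma,\sigma')$ of each other. After shrinking some variances, there is an affine softmax classifier on the line for which the total score is at most*
$$\sum\text{bare scores}+\sum_{\text{unmarked}}\varepsilon_y^0/\beta+o(1)n'.$$

*Proof.* **Counting.** Number the members from left to right, and put $h(z)=1/(dR\varphi(z))$. Regularity gives
$$\big|\log\big(h(\mu_j+x\sigma_j)/\sigma_j\big)\big|\le C_K(1+x^2/R^2).\tag{21}$$
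For $x\ge r$, any point $z$ and any member $i$, we have
$$\#\{j:|\mu_j-z|\le x\sigma_j\}\le e^{C_Kx^2/R^2},\qquad\#\{j:|\mu_j-\mu_i|\le x\sigma_i\}\le e^{C_Kx/R}.\tag{22}$$
For the first bound, (21) compares each $\sigma_j$ with $h(z)$, and we sum the lengths of the disjoint intervals. For the second, the intervals have measure at least $c_K/d$ each and lie within $2x\sigma_i$ of $\mu_i$, where $\varphi\le\varphi(\mu_i)e^{C_Kx/R}$.

**The classifier.** We specify the differences $\lambda_i$ between the new logits of $i+1$ and $i$. Let $M=M(K)$ be large. *Cut* link $i$ if $\mu_i$ or $\mu_{i+1}$ lies within $MR\sigma_j$ of $\mu_j$ for some marked $j$. In that case set
$$\lambda_i(z)=R^3(z-\tau_i)/\sigma_i,\qquad\tau_i=\mu_i+r\sigma_i.$$
Otherwise *keep* the link, setting $\lambda_i=\ell_{i+1}-\ell_i$.

Multiply $\sigma_j$ by $r/(R+3)$ whenever $\mu_j$ is within $(R+3)\sigma_j$ of a cut point. By (22), there are $O_K(n')$ cuts and $O_K(n')$ such members. So the bare scores increase by $o(1)n'$ in total, and the old cross-entropies do not increase. Below, $\sigma_j$ still denotes the value before shrinking.

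**Comparison of losses.** Let $\operatorname{sp}(v)=\log(1+e^v)$. Define $S_d'=0$ and $S_i'=\operatorname{sp}(\lambda_i+S_{i+1}')$. The new loss of $i$ is $\log(e^{S_i'}+e^{S_i''}-1)$, where $S_i''$ is the analogous quantity on the left. This expression is increasing and 1-Lipschitz in each nonnegative argument, so we can treat the two sides separately. We give the argument on the right.

With $E_i=(S_i'-\log2)_+$, we have
$$S_i'\le\operatorname{sp}(\lambda_i+\log2)+E_{i+1},\qquad E_i\le(\lambda_i+\log2)_++E_{i+1}.\tag{23}$$
Put $H_i=\sum_{\text{cut }k\ge i}\operatorname{sp}(\lambda_k+\log2)$. For marked $i$, (23) gives
$$S_i'\le H_i+\sum_{\text{kept }k>i}(\lambda_k+\log2)_+.\tag{24}$$

For unmarked $i$, let $S_i=\log\sum_{\text{unmarked }j\ge i}e^{\ell_j-\ell_i}$. We show by downward induction that $S_i'\le S_i+H_i$. If link $i$ is kept, this follows because $\operatorname{sp}$ is increasing and 1-Lipschitz.

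If link $i$ is cut, let $j$ be the next unmarked member. Then (23) and the induction hypothesis give $S_i'\le H_i+(S_j-\log2)_+$, with the last term absent if there is no such $j$. The function $S_j$ is nondecreasing and $S_j(\mu_j)<\log2$. So $S_j(z)>\log2$ implies $z>\mu_j$, where $\ell_j\ge\ell_i$ and hence $S_i\ge S_j$. This completes the induction.

It remains to bound the expectations of the additional terms.

**Cost of a cut.** Fix a cut $i$, with slope $u=R^3/\sigma_i$. For any member $j$, write $\Delta_j=|\mu_j-\tau_i|=x_j\sigma_j$, so that $x_j\ge r$. By (21), $\Delta_j\ge c_KR\sigma_i$ and $u\sigma_j\le R^3e^{C_Kx_j^2/R^2}$.

Split the expectation at distance $\Delta_j/R$ before the cut. The contribution of this cut to the loss of $j$ is at most
$$2e^{-R^2\Delta_j/\sigma_i}+C(1+u\sigma_j)\exp\Big(-\tfrac12\max(x_j,R+3)^2(1-1/R)^2\Big).$$
By the two bounds in (22), the sum over all $j$ is at most
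$$C_Ke^{-c_KR^3}+C_KR^3e^{-(R+1)^2/2}=o(\beta).$$

**Cost of kept links in (24).** A kept link $k$ satisfies $\lambda_k<-\log2$ on $I_k$ and $\lambda_k>\log2$ on $I_{k+1}$. Its zero lies within $C_KR\sigma_k$ of $\mu_k$. The original encoder of $k$ has $\mathbb E(\lambda_k)_+\le\varepsilon_k^0\le1$, so the slope $u_k$ satisfies $u_k\sigma_k\le e^{C_KR^2}$.

Moreover, $(\lambda_k+\log2)_+\le u_k(z-\mu_k)_+$. For marked $i$, put $x=(\mu_k-\mu_i)/\sigma_i\ge MR$. By (21), this link contributes at most
$$\exp\big(C_KR^2+C_Kx^2/R^2-x^2/2\big).$$
These constants do not depend on $M$. By (22), the sum over $k$ is $o(\beta)$ once $M$ is large. ∎

#### Step 6: A competing model

The means of $G$ divide the line into *gaps*, two of them unbounded. Put $g_J=d\,\gamma(J)$, and call a gap $J$ *wide* if $g_J>K$. Let $g=\sum_{\text{wide}}g_J$. Start from the scalar Gaussians of $G$, and let $A$ be a large absolute constant, chosen before $K$.

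The function $\varphi\circ Q^{-1}$ is concave and vanishes at $0$ and $1$. Consequently,
$$\text{if the interval between $x$ and $x'$ has measure at most }\tfrac12Q(|x|),\text{ then }\varphi(x')\ge\tfrac12\varphi(x).\tag{25}$$

**Fill the wide gaps.** Divide the middle third of $J$, by measure, into $k_J=\lfloor g_J/A\rfloor\ge2$ pieces of equal measure. Insert one Gaussian with each piece as its interval. By (25), $\varphi$ varies by at most a factor of $2$ on each piece. So the new Gaussians are regular and have bare score at most $C-\log A$.

Multiply the standard deviations of the members bordering $J$ by $c/K$. By (15), their intervals now avoid the middle third. This costs at most $2\log(K/c)$ per gap.

**Restore the number of classes.** The number of members differs from $d$ by at most $n+\sum k_J\le d/2$. For a suitable absolute constant $C_1$, at least $d/2$ members of $G$ have $\theta_y\le C_1$ and border no wide gap. Step 2, with $C_1$ in place of $K$, gives them $|s_y^0|\le C$ and $R\sigma_y\le C$.

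Delete such members, or split them into the pairs $\mathcal N(\mu_y\pm r\sigma_y/2,\sigma_y^2/4)$, until there are exactly $d$. Each operation raises the total bare score by at most $C$. Choosing $A$ and then $K$ large, the net change from filling and restoring is at most $Cn-g/(4A)$.

**Mark and glue.** Mark the following members:

- all new or modified members;
- the soft members;
- the neighbors in $G$ of deleted members;
- the members of $G$ with $Q(|\mu_y|)<2K/d$.

There are at most $C_K$ of the last kind, since their outer half-intervals are disjoint and have measure at least $c_K/d$. Two adjacent unmarked members border a gap that is not wide. By (25) and (15), they meet the distance condition of Lemma A.2.

Let $n_s$ be the number of soft classes. Lemma A.2 and (20) give a one-dimensional model with total score at most
$$\sum_Gs_y-\tfrac12\sum_GD_y^\perp-\eta n_s+Cn-\frac g{4A}+o(1)(n+g+n_s+1).\tag{26}$$
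We embed it in $\mathbb R^\kappa$ by using the prior in the other coordinates.

#### Step 7: Comparison with the maximizer

Let $U=\bigcup_{y\in G}U_y$ and $X_j=d\int_Uq_j\,d\gamma$. Applying (16) with $h=\sum_Bq_j$, and then (11), gives
$$\sum_BX_j\le C_K\Big(\beta^{-1/2}\sum_B\varepsilon_j+R^{-4}\sum_GD_y^\perp\Big).\tag{27}$$

Since $q_j$ is log-concave, its superlevel sets meet every line parallel to the first axis in an interval. Such an interval meets at most two gaps partially. Each gap that it contains includes half of the cross-section of a slab, of measure at least $c_K/d$. Integrating over lines and levels,
$$dm_j\le2K+g_j'+C_KX_j,$$
where $g_j'$ is the contribution of the wide gaps and $\sum_jg_j'\le g$.

We claim that every $j\in B$ satisfies
$$s_j\ge K/3+\varepsilon_j/(4\beta)-g_j'/K-C_KX_j.\tag{28}$$
If $j$ is not tame, then $s_j\ge\theta_j-dm_j/K-2\log(2K)$. By (14), $\theta_j\ge K/2+\varepsilon_j/(4\beta)-C$. This proves (28) for large $K$.

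If $j$ is tame, then $U_j$ and $U$ are independent. So $X_j\ge d\,\gamma(U_j)\gamma(U)-o(1)\ge c_K$. Since $s_j\ge-C_K$ and $\varepsilon_j\le C_K\beta$, (28) holds after enlarging $C_K$.

Summing (28) and using (27), we obtain for small $\beta$
$$\sum_Bs_j\ge Kn/3-g/K-\tfrac14\sum_GD_y^\perp.$$
By (26), the score of the competitor minus the score of the maximizer is at most
$$-\Big(\frac K3-C\Big)n-\Big(\frac1{4A}-\frac1K\Big)g-\eta n_s+o(1)(n+g+n_s+1).$$
Fix $K$ so that both brackets are positive, and then take $\beta_0$ small. If $n+g+n_s$ is nonzero, it is at least $1$, and this difference is negative. That contradicts optimality.

Hence every class belongs to $G$, no gap is wide, and no class is soft. With (15), this proves part 2.

By (20), restricting the maximizer to the line lowers its total score by at least $\frac12\sum D_y^\perp$. So every $D_y^\perp=0$, and the other coordinates are independent standard normals. If the $w_y$ differed in one of them, restriction would strictly lower the cross-entropy, by strict convexity in that coordinate. This proves part 1. ∎
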